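# Risk-Free Exploitation of Oblivious, Locally Stationary Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who leaves its minimax strategy to exploit an opponent normally accepts some risk of earning less than the minimax payoff. We show that a very weak form of local stationarity removes this risk from the expected total payoff. It suffices that the opponent fixes its sequence of mixed strategies in advance and keeps each one for at least two consecutive games. For normal-form games with observed actions and a fully mixed minimax strategy, we give an algorithm that does at least as well as minimax play against every such opponent. Its regret against arbitrary opponents is $O(\sqrt{n\ln(1/\alpha)})$ after $n$ games, where $\alpha$ is the smallest minimax probability, and this rate is optimal in the worst case. We then treat all known finite games in which the player observes its reward, including stochastic games with finitely many stages. We determine the largest long-run payoff that a risk-free player can take from each stationary opponent, and attain it when the horizon is known. This yields a necessary and sufficient condition for risk-free no-regret learning. Neither assumption on the opponent can be dropped, even in matching pennies.

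## Introduction

Minimax play guarantees the value of a game but may gain nothing from a flawed opponent. Responding to a learned model can gain much more, yet the model may be wrong because samples are few or because the opponent has changed. Wang et al. (2011) addressed the first difficulty with a confidence set that fails with probability at most $\delta$. For the second, they assumed that the opponent is *locally stationary* and restarted whenever a test detected a change. Their guarantee does not cover the games between a change and its detection, or the exploration needed in stochastic games. This leaves open how much risk is really necessary against a locally stationary opponent.

Other work either allows a positive risk or restricts exploitation. McCracken and Bowling (2004) and Li and Huang (2026) place a budget on the possible loss. Ganzfried and Sandholm (2015) require the minimax payoff in expectation against all opponents, which rules out exploitation in rock-paper-scissors. Online learning achieves constant risk with regret $\tilde O(\sqrt n)$ under full information (Even-Dar et al. 2008; Kapralov and Panigrahy 2011; Sani, Neu, and Lazaric 2014). Müller et al. (2025) extend this to bandit feedback when the minimax strategy is fully mixed. Against arbitrary sequences the trade-off is unavoidable: regret $O(\sqrt n)$ forces a risk of order $\sqrt n$ (Even-Dar et al. 2008).

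In this paper, we show that the risk drops from order $\sqrt n$ to exactly zero when an oblivious opponent keeps each mixed strategy for two games. Such an opponent may switch $n/2$ times, far too often for any of its strategies to be estimated. Our results are the following.

1. In normal-form games with observed actions, a no-regret algorithm does at least as well as any given fully mixed strategy against all these opponents. It also tracks an unknown number of switches without testing for them (Theorem 1 and Corollary 1).
2. In every known finite game with observed rewards, we identify the best long-run payoff compatible with zero risk, and attain it for a known horizon. The minimax strategy need not be fully mixed. The same algorithm loses at most any prescribed $\varepsilon>0$ in total to adaptive opponents (Theorem 2).
3. The regret rate in the first result is optimal in the worst case over games. Risk-free no-regret learning becomes impossible in matching pennies if strategies may last a single game, or if even one switch may depend on the history (Theorem 3).

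Safety here refers to expected payoff, as in Ganzfried and Sandholm (2015). It is different from the high-probability certificate that Wang et al. attach to each learned strategy.

The main step is a betting rule whose expected loss is quadratic in the *means* of the opponent's deviations, with no term for sampling noise. A second, small bet recovers this quadratic amount from any opponent who repeats itself.

The betting rule uses the backward induction of Cover (1965), and its analysis is related to Hoeffding's (1956) comparison of unequal and equal Bernoulli trials. The second bet uses the extrapolation familiar from optimistic learning (Rakhlin and Sridharan 2013). An unweighted form of the identity behind it underlies the variance estimator of Hao, Niu, and Xiao (2021) for segments of length two. Exact improvement in expectation has been studied for identically distributed data by Börgers, Morales, and Sarin (2004) and Bousquet et al. (2022).

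## Risk-Free Learning in Normal-Form Games

The player has $k\ge2$ actions and a known reward matrix $\mathbf R$ with entries in $[0,1]$. The opponent's rewards play no role. The minimax payoff is $v=\max_x\min_q x^T\mathbf Rq$. In game $t$, the opponent draws an action $j_t$ from a mixed strategy $q_t$, and the player observes $j_t$ after acting.

An *adaptive* opponent may choose $q_t$ from the whole past, but does not see the player's randomization in game $t$. An *oblivious* opponent fixes $q_1,q_2,\dots$ in advance and draws its actions independently. Sequences drawn at random before play are covered by conditioning.

**Definition.** An opponent is *locally stationary up to $n$* if it is oblivious and $q_1,\dots,q_n$ splits into constant runs of length at least two. An algorithm is *risk-free* if, for every $n$ within its horizon, its expected total reward in the first $n$ games against every such opponent is at least $nv$.

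The *$K$-regret* is the largest expected shortfall of the player's total reward from $\sum_t\mathbf R_{i^*_t,j_t}$, over fixed action sequences $(i_t^*)$ with at most $K$ constant pieces. For $K=1$ we call it the *regret*. Against an oblivious opponent with $K$ runs, the $K$-regret compares the player with the best response to every run.

### Profiting from Two Repetitions

**Lemma 1.** *Let $\mu_1,\dots,\mu_n$ be vectors, with $\mu_t=0$ for all other $t$. For any weights $\lambda_t$,*
$$\sum_{t=1}^n\big\langle\mu_t,\,(\lambda_t+\lambda_{t-1})\mu_{t-1}-\lambda_{t-1}\mu_{t-2}\big\rangle=\sum_{t=1}^n\lambda_t\Big(\|\mu_t\|^2+\langle\mu_t-\mu_{t-1},\mu_{t+1}-\mu_t\rangle\Big).$$
*If the sequence splits into constant runs of length at least two, both sides equal $\sum_t\lambda_t\|\mu_t\|^2$.*

*Proof.* The bracket on the right equals $\langle\mu_{t-1},\mu_t\rangle+\langle\mu_t,\mu_{t+1}\rangle-\langle\mu_{t-1},\mu_{t+1}\rangle$. Shifting the index in the last two terms gives the left side. If every run has length at least two, then for each $t$ one of the two differences vanishes. ∎

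Hence a linear bet on the extrapolated deviation earns as much in total as a linear bet on the true current deviation. Against an oblivious opponent, the past deviations can be replaced by unbiased samples.

### Stakes with Quadratic Risk

The next lemma concerns bets on signs $\xi_t\in\{-1,1\}$. It is proved in the appendix, as are the three theorems.

**Lemma 2 (stake rule).** *Let $m\ge1$, $0<\beta\le1/3$, $\ell=\ln(1/\beta)$ and $\eta=\min\{1/2,\sqrt{\ell/m}\}$. There is a deterministic rule that chooses $s_t\in[-\beta/(1-\beta),1]$ from $\xi_1,\dots,\xi_{t-1}$ such that, for all $n\le m$, the winnings $W_n=\sum_{t\le n}s_t\xi_t$ have the following properties.*

*(a) $W_n\ge-5\beta m$ for every sequence.*

*(b) $W_n\ge\sum_{t\le n}\xi_t-5\sqrt{m\ell}$ for every sequence.*

*(c) If the signs are independent with means $\nu_t$, then $\mathbb E W_n\ge-2\beta\eta\sum_{t\le n}\nu_t^2$.*

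*(d) If they are independent with a common mean $\nu$, then $\nu\,\mathbb E s_n\ge0$.*

Part (c) is the essential property. The usual second-order bounds involve $\sum_t\xi_t^2=n$, which stays large near equilibrium, where Lemma 1 yields almost nothing. The bound in (c) vanishes at the same order as that yield.

### Risk-Free Strategy Learning

Fix a baseline strategy $x_0$ whose probabilities are all at least $\alpha>0$, so that $\alpha\le1/k$. The advantage of action $i$ over the baseline in game $t$ is
$$g_t(i)=\mathbf R_{i,j_t}-(x_0^T\mathbf R)_{j_t}\in[-1,1].$$
We set $g_t=0$ for $t\le0$. Against an oblivious opponent, let $\mu_t=\mathbb Eg_t$. A player using strategies $x_t$ has expected gain $G_n=\mathbb E\sum_{t\le n}\langle x_t,g_t\rangle$ over the baseline. If $x_0$ is a minimax strategy, its expected total reward is at least $nv+G_n$.

Algorithm 1 wraps an arbitrary opponent-modeling method, called the *advisor*. The advisor recommends strategies $y_t$ and sees the opponent's actions in a random half of the games. The other half determines how far its recommendations are followed.

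Epoch $h=0,1,\dots$ consists of the games $2^h\le t<2^{h+1}$. Choose nonincreasing parameters $0<\beta_h\le(\alpha/25)^2$. Let $\ell_h,\eta_h$ be the constants of Lemma 2 for $m=2^h$ and $\beta=\beta_h$. For $t$ in epoch $h$, put $\theta_t=2^{-h/2}$ and $\lambda_t=4\beta_h\eta_h$. Let $\lambda_0=0$, and write $e_i$ for the pure strategy $i$.

> **Algorithm 1: Risk-free learning in normal-form games.**
> Start a new stake rule at the beginning of each epoch. In game $t$:
> 1. Obtain the recommendation $y_t$ and the stake $s_t$ that the rule places on its next sign.
> 2. Set $d_t=(\lambda_t+\lambda_{t-1})g_{t-1}-\lambda_{t-1}g_{t-2}$.
> 3. Play $x_t=x_0+(1-\theta_t)s_t(y_t-x_0)+\sum_id_t(i)(e_i-x_0)$.
> 4. Toss a fair coin. On heads, show $j_t$ to the advisor. On tails, give the stake rule a fresh random sign with mean $\langle y_t,g_t\rangle$.

**Theorem 1.** *For every fully mixed baseline and every advisor, each $x_t$ is a mixed strategy, and the following hold.*

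*(i) Against every opponent that is locally stationary up to $n$,*
$$G_n\ge\tfrac12\sum_{t\le n}\lambda_t\|\mu_t\|^2\ge0 .$$

*(ii) Against every adaptive opponent, with $h$ the epoch of game $n$,*
$$G_n\ge\mathbb E\sum_{t\le n}\langle y_t,g_t\rangle-40\sqrt{n\ell_h}.$$

*(iii) Against every adaptive opponent, $G_n\ge-(10+6k)\sum_h2^h\beta_h$, summing over the epochs begun.*

*(iv) If the opponent is stationary and the recommendation is constant within each epoch, then $\mathbb E\langle x_t,g_t\rangle\ge0$ in every single game.*

By (i), the algorithm strictly outperforms the baseline unless the opponent makes all actions equally good in every game. In particular, fully mixed minimax play is weakly dominated on the class of locally stationary opponents.

### Tracking Without Change Detection

**Corollary 1.** *Suppose that a minimax strategy has all probabilities at least $\alpha>0$, and take it as the baseline. There is a single risk-free algorithm that, for all $n$ and $K$:*

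- *has regret $O(\sqrt{n\ln(1/\alpha)})$ against every adaptive opponent;*
- *has $K$-regret $O(\sqrt{Kn\ln(n/\alpha)})$ against every adaptive opponent;*
- *gains $G_n\ge\frac{\alpha}{12}\sum_{t\le n}\|\mu_t\|^2-O(\sqrt{n\ln(1/\alpha)})$ against every opponent that is locally stationary up to $n$.*

*The constants are universal. For $\varepsilon\in(0,1]$, one can also guarantee $nv-\varepsilon$ against every adaptive opponent, at the price of replacing each logarithm by $\ln(n/(\alpha\varepsilon))$.*

*Proof.* Let $g'_t=g_t$ on heads and $g'_t=0$ on tails. An advisor's expected regret on $(g_t)$ is twice its expected regret on $(g_t')$. We run three advisors on $(g'_t)$.

The first is exponential weights with a decreasing rate, whose regret is $O(\sqrt{n\ln k})$ on every bounded sequence (Cesa-Bianchi and Lugosi 2006). The second is the algorithm of Jun et al. (2017), whose regret on every interval of length $L$ within the first $n$ games is $O(\sqrt{L\ln(kn)})$. Summing over pieces bounds its $K$-regret by $O(\sqrt{Kn\ln(kn)})$. The third recommends
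$$x_0+\tfrac\alpha6\sum_i\big(2g'_{t-1}(i)-g'_{t-2}(i)\big)(e_i-x_0).$$
This is a mixed strategy, since each coefficient is at most $\alpha/2$ in absolute value and $k\alpha\le1$. By Lemma 1 it gains $\frac\alpha{12}\sum_t\|\mu_t\|^2$ against a locally stationary opponent.

Combine the three by exponential weights, at cost $O(\sqrt n)$, and apply Theorem 1 with $\beta_h=(\alpha/25)^2$. For the last statement, take $\beta_h=\varepsilon(\alpha/25)^24^{-h}$ and use (iii). ∎

The third guarantee gives a linear profit whenever the average of $\|\mu_t\|^2$ is bounded away from zero, even if the opponent switches every second game.

Another useful advisor is fictitious play, updated only at the start of each epoch. Against a stationary opponent, Hoeffding's inequality bounds its expected regret per game in epoch $h$ by $O(\sqrt{2^{-h}\ln k})$. With $\beta_h=(\alpha/25)^2$, parts (ii) and (iv) then give regret $O(\sqrt{n\ln(1/\alpha)})$ and an expected reward of at least $v$ in each individual game.

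## Extension to Finite Stage Stochastic Games

In a stochastic game, the player sees the opponent's behavior only at the states it visits. We use a model that also includes imperfect information and bandit feedback.

Let $I$ and $J$ be finite sets of pure strategies. After playing $i$ against $j$, the player observes a signal $\sigma$ from a finite set, drawn from a known distribution $P(\cdot\mid i,j)$. It receives a reward $r(i,\sigma)\in[0,1]$ with mean $\mathbf R_{ij}$. For a finite stage stochastic game, $\sigma$ is the observed trajectory. An oblivious opponent may still react to the player *within* a game, because $j$ is a complete contingent plan.

By strict complementarity (Goldman and Tucker 1956), there are optimal strategies $x^*,q^*$, with supports $I^*,J^*$, such that:

- $(\mathbf Rq^*)_i=v$ for $i\in I^*$, and $(\mathbf Rq^*)_i<v$ otherwise;
- $(x^{*T}\mathbf R)_j=v$ for $j\in J^*$, and $(x^{*T}\mathbf R)_j>v$ otherwise.

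A pair $(i,\sigma)$ with $i\in I^*$ is an *alarm* if $P(\sigma\mid i,j)=0$ for all $j\in J^*$. Let $J^\circ\supseteq J^*$ consist of the strategies $j$ under which every alarm has probability zero. Define
$$V(q)=\begin{cases}\max_{i\in I^*}(\mathbf Rq)_i&\text{if }q\text{ is supported on }J^\circ,\\ \max_{i\in I}(\mathbf Rq)_i&\text{otherwise.}\end{cases}$$
Thus $V(q)$ is the best-response payoff for every $q$ exactly when the following condition holds.

**(C)** Every mixed strategy supported on $J^\circ$ has a best response in $I^*$.

**Theorem 2.** *Fix such a game and a horizon $T\ge2$.*

*(a) Any algorithm that earns at least $Tv$ in expectation against the stationary opponent $q^*$ earns at most $TV(q)$ against each stationary opponent $q$.*

*(b) Given $T$, $K\le T$ and $\varepsilon\in(0,1]$, there is a risk-free algorithm that:*

- *earns at least $nv-\varepsilon$ in expectation against every adaptive opponent, for all $n\le T$;*
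- *earns at least $TV(q)-O\big(\sqrt{KT\ln(T/\varepsilon)}\big)$ against each stationary $q$, with a constant depending on the game and on $q$;*
- *if (C) holds, has $K$-regret $O\big(\sqrt{KT\ln(T/\varepsilon)}\big)$ against every adaptive opponent, with a constant depending only on the game.*

*In particular, risk-free learning with regret $o(T)$ is possible if and only if (C) holds.*

Protection against all locally stationary opponents therefore costs no more long-run payoff than protection against the single opponent $q^*$.

Condition (C) holds whenever some minimax strategy is fully mixed, since then $I^*=I$. It fails, for example, when the player chooses between a sure reward of $1/2$ and a reward of $0$ or $1$ selected by the opponent.

We now describe the algorithm. Let $k=|I|$ and $\rho=\min_{i\in I^*}x^*(i)$. Choose $c\in(0,1]$ such that $x^*$ earns at least $v+c$ against each $j\notin J^*$, and raises an alarm with probability at least $c$ against each $j\notin J^\circ$. Set
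$$\theta=\frac1{4\sqrt T},\qquad p=\frac{(1-2\theta)\rho}4,\qquad \zeta=\frac{\varepsilon\rho}{6T},\qquad \lambda=\frac{\theta^2\rho\zeta}{|I^*|},$$
$$\beta=\min\Big\{\lambda,\frac{\varepsilon cp}{20T}\Big\},\qquad D=\sqrt{\frac{2kT(K\ln(kT)+1)}p}.$$
The advisor is a version of Exp3.S (Auer et al. 2002), specified in the appendix. Write $i_t$ and $r_t$ for the realized pure strategy and reward.

> **Algorithm 2: Risk-free learning in finite games.**
> Give each game an independent private label.
> - *Probe* (probability $\theta$). Play $x^*$ and record $\tilde g_t=\rho(r_t-v)e_{i_t}/x^*(i_t)$. For other labels, and for $t\le0$, let $\tilde g_t=0$.
> - *Bet* (probability $\theta$). Let $b_t=\zeta(2\tilde g_{t-1}-\tilde g_{t-2})$. Draw $i$ uniformly from $I^*$ and play $x^*+b_t(i)(e_i-x^*)$.
> - *Advice* (probability $p$). Play $y_t$ and show the result to the advisor.
> - *Test* (probability $p$). Play $y_t$ and give the stake rule a fresh random sign with mean $r_t-v$.
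> - *Otherwise*, play the strategy that makes the average over the last three labels equal to $x^*+s_t(y_t-x^*)$.
>
> The recommendation $y_t$ and the stake $s_t$ are produced in three phases.
> 1. Use an advisor on $I^*$ and the stake rule with parameters $(T,\beta)$, until a probe raises an alarm.
> 2. Restart both, and continue until the new rule's winnings reach $pD$.
> 3. Restart the advisor on all of $I$ and set $s_t=1$.

Phase 2 follows the established principle of risking only what has been won (McCracken and Bowling 2004; Ganzfried and Sandholm 2015). Its own small risk is covered by the probes, because any opponent that can raise an alarm concedes something to $x^*$.

## Evaluation

We evaluate the guarantees analytically, first through lower bounds and then on the games studied by Wang et al. (2011).

### Limits of Risk-Free Exploitation

In matching pennies, both sides choose a sign and the player receives their product, so $v=0$.

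**Theorem 3.** *The following hold even when the opponent's actions are observed and the horizon $T$ is known.*

*(a) Let $\alpha\le1/16$ and $T\ge\ln(1/\alpha)$. There is a $2\times2$ game with minimax strategy $(\alpha,1-\alpha)$ in which every risk-free algorithm has regret at least $\frac18\sqrt{T\ln(1/\alpha)}$ against some stationary opponent.*

*(b) In matching pennies, suppose that the regret against every stationary opponent is at most $C\sqrt T$, where $0\le C\le\sqrt T-1$. Then some fixed action sequence inflicts an expected loss of at least $\frac12e^{-4(C+1)^2}\sqrt T$.*

*(c) In matching pennies, let $1\le L\le T/2$. Consider opponents who play uniformly for at least $L$ games and then, for the remaining $L$ or more games, use one mixed strategy chosen from the history. An algorithm with nonnegative expected total reward against all of them earns at most $2L$ against every oblivious opponent.*

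Part (a) matches the first bound of Corollary 1. Part (b) is a form of the lower bound of Even-Dar et al. (2008), and shows that runs of length two cannot be replaced by runs of length one. It also shows that the factor $\sqrt{\ln T}$ is needed when the loss to arbitrary opponents must stay bounded. Part (c) shows that long runs are no substitute for obliviousness.

### Repeated Rock-Paper-Scissors

Rescale the rewards to $[0,1]$ and let $x_0$ be uniform. Then $\|\mu_t\|^2=\frac34\|q_t-x_0\|^2$. The algorithm of Corollary 1 has regret $O(\sqrt n)$, and it strictly beats in expectation every locally stationary opponent that is not uniform throughout.

In the two-stage game, playing uniformly at every state is a fully mixed minimax strategy. Condition (C) holds, so Algorithm 2 is risk-free and has no regret, with the cost of exploration included.

### Returning Table-Tennis Serves

Take the reward matrix estimated by Wang et al. as exact. Its backhand row is dominated by its middle row, and the minimax strategy puts probabilities of about $0.21$ and $0.79$ on the other two rows. After the dominated row is deleted, Corollary 1 applies with $\alpha=0.2$. Against any locally stationary server, the expected number of returns is at least that of minimax play, however often the server's preference changes.

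## Conclusions

Against oblivious opponents who keep each mixed strategy for two games, exploitation requires no sacrifice of the expected minimax payoff. With observed actions and a fully mixed minimax strategy, this holds at the optimal worst-case regret rate. In every known finite game with observed rewards, the function $V$ gives the exact long-run limit of risk-free exploitation of stationary opponents.

The constants in Theorem 2 have not been optimized and can be exponential in the size of a game tree. We also leave open whether zero risk is attainable against opponents who react across games with bounded memory.

## Derivation of the Stake Rule

Let $U_a$ be a sum of $a$ independent fair signs, and let $S_t=\xi_1+\dots+\xi_t$. Put $f(S)=\min\{1,e^{\eta S-b}\}$, where $b$ is chosen by continuity so that $\mathbb Ef(U_{m-1})=\beta$. The function $f$ is nondecreasing and satisfies $f(S+2)\le e^{2\eta}f(S)$. The rule is
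$$w_t=\mathbb E_Uf(S_{t-1}+U_{m-t}),\qquad s_t=\frac{w_t-\beta}{1-\beta}.$$
For a function $F$, write $F'(S)=(F(S+1)-F(S-1))/2$. Replacing the fair signs by $\xi_1,\xi_2,\dots$ one at a time gives
$$\mathbb E_UF(S_n+U_{m-n})-\mathbb EF(U_m)=\sum_{t\le n}\xi_t\,\mathbb E_UF'(S_{t-1}+U_{m-t}).\tag{1}$$

**Part (a).** Define $\varphi$ on $\{-m,-m+2,\dots,m\}$ by $\varphi(-m)=0$ and $\varphi'=f$. Then $\varphi$ is nonnegative and increasing, and $\varphi(S+1)\le2mf(S)$. Hence $\mathbb E\varphi(U_m)\le\mathbb E\varphi(U_{m-1}+1)\le2m\beta$. By (1), $\sum_{t\le n}w_t\xi_t\ge-2m\beta$. Therefore $W_n\ge-3m\beta/(1-\beta)\ge-5m\beta$.

**Part (b).** If $m<4\ell$, then $\sum_{t\le n}(1-s_t)\xi_t\le\frac32m\le3\sqrt{m\ell}$.

Otherwise $\eta=\sqrt{\ell/m}$. From $\beta\le\mathbb Ee^{\eta U_{m-1}-b}\le e^{\eta^2m/2-b}$ we get $b/\eta\le\frac32\sqrt{m\ell}$. Let $\psi(S)=2\sum_{a\ge0}(1-f(S+1+2a))$. Then $\psi'=-(1-f)$, and counting the nonzero terms gives $0\le\psi(S)\le(b/\eta-S+1)_+$. By (1) and $\ell>1$,
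$$\sum_{t\le n}(1-w_t)\xi_t\le\mathbb E\psi(U_m)\le\tfrac32\sqrt{m\ell}+1+\tfrac12\sqrt m\le3\sqrt{m\ell}.$$
The claim follows because $1-s_t=(1-w_t)/(1-\beta)$.

**Part (c).** For $\nu\in[-1,1]^m$, let $\Phi(\nu)=\mathbb E\varphi(S_m)$, where the signs are independent with means $\nu_t$. This function is affine in each coordinate, and
$$\partial_t\Phi(\nu)=\mathbb Ef(S_m-\xi_t).$$
The derivative is nondecreasing in every coordinate and equals $\beta$ at $\nu=0$. We show that
$$H(\nu)=\Phi(\nu)-\beta\sum_t\nu_t+\beta\eta\|\nu\|^2$$
attains its minimum over the cube at $0$.

Let $\nu$ be a minimizer. Each nonzero coordinate can be moved toward zero within the cube, so
$$\nu_t>0\ \Rightarrow\ \partial_t\Phi\le\beta-2\beta\eta\nu_t,\qquad \nu_u<0\ \Rightarrow\ \partial_u\Phi\ge\beta-2\beta\eta\nu_u.\tag{2}$$
If all coordinates are nonnegative, every derivative is at least $\beta$, and (2) forces $\nu=0$. The case of nonpositive coordinates is symmetric.

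It remains to exclude $\nu_t>0>\nu_u$. Let $Z=S_m-\xi_t-\xi_u$, $A=\mathbb Ef(Z-1)$ and $B=\mathbb Ef(Z+1)$. Then
$$\partial_t\Phi=A+\tfrac{1+\nu_u}2(B-A),\qquad\partial_u\Phi=A+\tfrac{1+\nu_t}2(B-A).$$
Subtracting and using (2) gives $B-A\ge4\beta\eta$. On the other hand, $A\le\partial_t\Phi<\beta$ and $\eta\le1/2$, so
$$B-A\le(e^{2\eta}-1)A\le4\eta A<4\beta\eta.$$
This is a contradiction, and hence $H\ge H(0)$ on the cube.

Now set $\nu_t=0$ for $t>n$. Taking expectations in (1),
$$(1-\beta)\mathbb EW_n=\Phi(\nu)-\Phi(0)-\beta\sum_t\nu_t\ge-\beta\eta\|\nu\|^2,$$
which implies (c).

**Part (d).** The mean of $w_n$ is nondecreasing in $\nu$ and equals $\beta$ at $\nu=0$. ∎

## Derivation of the Normal-Form Guarantees

**Feasibility.** Since $\beta\ln(1/\beta)\le1/e$, we have $\lambda_t\le4\sqrt{\beta_h/e}\,\theta_t\le\alpha\theta_t/9$. Since $\theta_{t-1}\le\sqrt2\,\theta_t$, it follows that
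$$\|d_t\|_\infty\le\lambda_t+2\lambda_{t-1}\le\alpha\theta_t/2,\qquad\|d_t\|_1\le\theta_t/2.$$
Thus $\theta_tx_0+\sum_id_t(i)(e_i-x_0)$ is a nonnegative vector of mass $\theta_t$. The vector $x_0+s_t(y_t-x_0)$ is a mixed strategy because $-\alpha/(1-\alpha)\le s_t\le1$. Adding $1-\theta_t$ times the second vector to the first gives $x_t$.

**Decomposition.** Since $\langle x_0,g_t\rangle=0$,
$$\langle x_t,g_t\rangle=(1-\theta_t)s_t\langle y_t,g_t\rangle+\langle d_t,g_t\rangle.\tag{3}$$
Consider one epoch, truncated at game $n$. Let $W$ be the winnings of its stake rule and $S$ the sum of the signs it received. Each coin is independent of everything before it. Hence, against any opponent,
$$\mathbb E\sum_ts_t\langle y_t,g_t\rangle=2\,\mathbb EW,\qquad\mathbb E\sum_t\langle y_t,g_t\rangle=2\,\mathbb ES,\tag{4}$$
where the sums run over the truncated epoch.

**Part (i).** Condition on all coins, on the opponent's actions in the games with heads, and on the advisor's internal randomness. This fixes every $y_t$. Because the opponent is oblivious, the signs are then independent with means $\nu_t=\langle y_t,\mu_t\rangle$, and $\nu_t^2\le\|\mu_t\|^2$. Apply Lemma 2(c) and then average over the coins:
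$$2\,\mathbb EW\ge-2\beta_h\eta_h\sum_t\|\mu_t\|^2=-\tfrac12\sum_t\lambda_t\|\mu_t\|^2.$$
The factor $1-\theta_t\in[0,1]$ is constant on the epoch. So the first terms in (3) have expected total at least $-\frac12\sum_{t\le n}\lambda_t\|\mu_t\|^2$. By independence of the $g_t$ and Lemma 1, the second terms have expected total $\sum_{t\le n}\lambda_t\|\mu_t\|^2$.

**Part (ii).** The right side of (3) is at least $s_t\langle y_t,g_t\rangle-\frac32\theta_t$. By (4) and Lemma 2(b), epoch $a$ falls short of the advisor by at most $10\sqrt{2^a\ell_a}+\frac32\sqrt{2^a}$. Summing over $a\le h$ gives at most $11.5(2+\sqrt2)\sqrt{n\ell_h}\le40\sqrt{n\ell_h}$.

**Part (iii).** By (4) and Lemma 2(a), the first terms in (3) lose at most $10\beta_h2^h$ in epoch $h$. The second terms lose at most $3k\sum_t\lambda_t\le6k\sum_h2^h\beta_h$ in total.

**Part (iv).** Under the conditioning of part (i), the signs of an epoch have a common mean $\nu=\langle y_t,\mu\rangle$. Lemma 2(d) gives $\mathbb E[s_t\nu]\ge0$. This expectation equals $\mathbb E[s_t\langle y_t,g_t\rangle]$, because $j_t$ is independent of the past. Finally, $\mathbb E\langle d_t,g_t\rangle$ is a nonnegative multiple of $\|\mu\|^2$. ∎

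## Derivation of the Guarantees for Finite Games

**Part (a).** Against $q^*$, every strategy earns at most $v$, and those outside $I^*$ earn less. The algorithm therefore stays in $I^*$ after every history that has positive probability against $q^*$.

Let $q$ be supported on $J^\circ$. A signal that is possible under $(i,q)$ with $i\in I^*$ is not an alarm, so it is also possible under $(i,q^*)$. By induction, every history possible against $q$ is possible against $q^*$. The algorithm thus never leaves $I^*$ against $q$. For all other $q$, the bound is the best-response payoff.

We now prove part (b).

**Feasibility.** The bets are mixed strategies because $|b_t(i)|\le3\zeta\le\rho$. In phases 1 and 2 we have $x^*\ge\rho y_t$ coordinatewise, and $\beta\le\rho/3$ gives $s_t\ge-\rho/2$. Hence $x^*+s_t(y_t-x^*)\ge(\rho/2)y_t$. This is also true in phase 3. Advice and test games have total probability $\rho/2$ among the last three labels, so the remaining strategy exists.

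**The advisor.** On its action set, the advisor uses the loss estimates
$$\hat l_t(i)=\frac{(1-r_t)\,\mathbf 1\{\text{advice game},\ i_t=i\}}{p\,y_t(i)}.$$
It runs exponential weights with rate $\omega$ over action sequences, and $y_t$ is the current marginal. The prior starts uniformly and redraws the action uniformly with probability $1/T$ at each step. A sequence with at most $K$ pieces has prior weight at least $(kT)^{-K}/e$.

The standard inequality for exponential weights with nonnegative losses gives, on every prefix,
$$\sum_t\langle y_t-e_{i_t^*},\hat l_t\rangle\le\frac{K\ln(kT)+1}\omega+\frac\omega2\sum_t\sum_iy_t(i)\hat l_t(i)^2.$$
Given the past, $\hat l_t(i)$ has mean $1-(\mathbf Rq_t)_i$, and the inner sum on the right has mean at most $k/p$. Whether game $t$ belongs to a phase is determined before that game. With the best fixed $\omega$, the advisor's expected $K$-regret during its phase is therefore at most $D$, conditionally on the history at the start of the phase. By linearity, the comparator may use mixed strategies on its pieces.

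**Decomposition.** Let $\mu_t=((\mathbf Rq_t)_i-v)_{i\in I^*}$, $\nu_t=y_t^T\mathbf Rq_t-v$, and
$$\gamma_t=x^{*T}\mathbf Rq_t-v\ge c\,q_t(J\setminus J^*).$$
For $s\le1$, the strategy $x^*+s(y-x^*)$ earns at least $v+s(y^T\mathbf Rq_t-v)$. Therefore
$$\mathbb E[r_t-v\mid\text{past}]\ge\theta\gamma_t+\frac\theta{|I^*|}\langle b_t,\mu_t\rangle+(1-2\theta)s_t\nu_t.\tag{5}$$
The middle term is always at least $-3\zeta\ge-\varepsilon/(2T)$.

Fix $n\le T$. Let $Z_a$ be the sum of $s_t\nu_t$ over the games $t\le n$ in phase $a$. For $a=1,2$, let $W^{(a)}$ be the winnings of that phase's stake rule by game $n$. Then $\mathbb EZ_a=\mathbb EW^{(a)}/p$. By Lemma 2(a) and the choice of $\beta$, we always have $W^{(a)}/p\ge-\varepsilon c/4$.

Comparing the third advisor with $x^*$ gives $\mathbb EZ_3\ge-D\Pr(\text{phase 3 starts by }n)$. Whenever phase 3 starts, $W^{(2)}/p\ge D$. Consequently
$$\mathbb E(Z_2+Z_3)\ge-\frac{\varepsilon c}4\Pr(\text{phase 2 starts by }n).\tag{6}$$

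**Adaptive opponents.** Summing (5), and using (6) and $\mathbb EZ_1\ge-\varepsilon/4$, bounds the expected total loss by $\varepsilon/2+\varepsilon/4+\varepsilon/4=\varepsilon$.

**Locally stationary opponents.** We show that the bets cover phase 1 and that the probes cover phases 2 and 3.

Condition on all labels and on the outcomes of the probe and advice games of phase 1. This fixes the end of that phase and its recommendations. The strategies used in its probe, advice and test games do not depend on the stakes. Since the opponent is oblivious, its test signs are conditionally independent with means $\nu_t$. Lemma 2(c), together with $\eta\le1/2$ and $\nu_t^2\le\|\mu_t\|^2$, gives
$$\mathbb EZ_1\ge-\beta\sum_{t\le n}\|\mu_t\|^2.$$
Probes and bets continue in every phase, and $\mathbb E\tilde g_t=\theta\rho\mu_t$. By Lemma 1, the middle terms of (5) have expected total $\lambda\sum_{t\le n}\|\mu_t\|^2$. This covers phase 1, because $\beta\le\lambda$.

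Phase 2 starts by game $n$ with probability at most $\theta\sum_{t\le n}q_t(J\setminus J^*)$. The first terms of (5) total at least $c$ times this quantity, which covers (6). The algorithm is therefore risk-free.

**Regret.** Take $n=T$ and put
$$D'=D+\frac{5\sqrt{T\ln(1/\beta)}}p=O\big(\sqrt{KT\ln(T/\varepsilon)}\big).$$
Let $(\bar x_t)$ be a sequence of mixed strategies with at most $K$ pieces, supported on the action set of phase $a$. The advisor's bound and, for $a\le2$, Lemma 2(b) give
$$\mathbb E\sum_{t\in\text{phase }a}(\bar x_t^T\mathbf Rq_t-v)\le\mathbb EZ_a+D'.\tag{7}$$
By (5), the expected total reward is at least $Tv+\mathbb E(Z_1+Z_2+Z_3)-2\theta T-1$. The shortfall from any such comparator on $I^*$ is thus $O(D')$. This proves the bound for stationary $q$ supported on $J^\circ$.

For the remaining claims, let $N_a=\mathbb E\sum_{t\in\text{phase }a}q_t(J\setminus J^\circ)$. Game $t$ ends phase 1 with conditional probability at least $\theta c\,q_t(J\setminus J^\circ)$, and the phase ends at most once. Hence $N_1\le1/(\theta c)$. In phase 2 we have $W^{(2)}\le pD+1$, so (7) with $\bar x_t=x^*$ gives $cN_2\le D+1/p+D'$. Therefore $N_1+N_2=O(D')$.

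If a stationary $q$ is not supported on $J^\circ$, the first two phases last $(N_1+N_2)/q(J\setminus J^\circ)$ games in expectation. In each of them, the best response exceeds $x^*$ by at most $1$. Applying (7) with $x^*$ in those phases, and with the best response in phase 3, proves the bound for this $q$.

Finally, assume (C). By the minimax theorem, each $i\in I$ has a mixed strategy $\bar x^i$ on $I^*$ with $(\bar x^{iT}\mathbf R)_j\ge\mathbf R_{ij}$ for all $j\in J^\circ$. Replacing $i_t^*$ by $\bar x^{i^*_t}$ in phases 1 and 2 costs the comparator at most $N_1+N_2$. Inequality (7) now bounds the $K$-regret by $O(D')$. ∎

## Derivation of the Lower Bounds

The opponent's actions are signs $z_t$. We write $\mathbb E_\nu$ for expectation against the stationary opponent with mean $\nu$.

**Part (a).** Let the two rows pay $(1+(1-\alpha)z)/2$ and $(1-\alpha z)/2$. Playing the first with probability $x$ earns $\frac12+\frac12z(x-\alpha)$, so the minimax strategy is $(\alpha,1-\alpha)$.

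Let $\pi(\nu)$ be the probability that the algorithm plays the first row in a uniformly chosen game. Zero risk implies $\nu(\pi(\nu)-\alpha)\ge0$ for all $\nu$. By continuity, $\pi(0)=\alpha$.

The KL divergence of the opponent's action sequence under $\nu$ from that under $0$ is at most $T\nu^2$. Data processing then gives
$$\pi(\nu)\ln(1/\alpha)-\ln2\le T\nu^2.$$
For $\nu=\sqrt{\ln(1/\alpha)/(4T)}$ and $\alpha\le1/16$, this yields $\pi(\nu)\le1/2$. The regret is $T\nu(1-\pi(\nu))/2\ge T\nu/4$, as claimed.

**Part (b).** Let $a_t\in[-1,1]$ be the player's mean action given $z_1,\dots,z_{t-1}$. Let $B$ be its largest expected loss over fixed sequences, and put $F=B+\sum_ta_tz_t\ge0$. Then $\mathbb E_0F=B$ and $\mathbb E_0F^2\le B^2+T$.

For $\nu=(C+1)/\sqrt T$, the regret bound gives $\mathbb E_\nu F\ge\sqrt T$. The likelihood ratio $\Lambda=\prod_t(1+\nu z_t)$ satisfies $\mathbb E_0\Lambda^4=(1+6\nu^2+\nu^4)^T\le e^{7(C+1)^2}$. By Hölder's inequality,
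$$T^2\le(\mathbb E_0F\Lambda)^4\le(\mathbb E_0F)^2\,\mathbb E_0F^2\,\mathbb E_0\Lambda^4\le B^2(B^2+T)e^{7(C+1)^2}.$$
Hence either $B\ge\sqrt T$ or $B^2\ge\frac T2e^{-7(C+1)^2}$. Both imply the claim.

**Part (c).** Let $M_t=\mathbb E_0[\sum_{u\ge t}a_u\mid z_1,\dots,z_{t-1}]$. Fix $t$ with $L+1\le t\le T-L+1$ and a prefix of length $t-1$. Consider the opponent who switches to mean $\nu$ in game $t$ if this prefix occurs, and otherwise stays uniform.

The player's expected total reward is $2^{1-t}\nu(M_t+O(\nu))$ as $\nu\to0$, with $M_t$ evaluated at the prefix. This must be nonnegative for both signs of $\nu$, so $M_t=0$ at every prefix. Thus
$$a_t=M_t-\mathbb E_0[M_{t+1}\mid z_1,\dots,z_{t-1}]=0\qquad\text{for }L+1\le t\le T-L.$$
Against an oblivious opponent, only the other $2L$ games can contribute to the expected reward. ∎
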